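# Federated Graph Learning with Recursive Neighbour Sampling: No Exponential Neighbour Explosion for Norm-Bounded Tanh-like GCNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neighbour sampling is the main communication cost of training a Graph Convolutional Network (GCN) across devices. Standard samplers fetch exponentially many nodes in the depth $L$ and return biased gradients. We remove both problems for GCNs with row-stochastic aggregation, features and weight matrices of norm at most one, and a 1-Lipschitz tanh-like activation. This covers tanh and normalized GELU and SiLU, but not ReLU. On any graph and at any width, our sampler estimates an embedding to error $\epsilon$ from $(L/\epsilon)^{O(\log(1/\epsilon))}$ sampled neighbours, which is polynomial in depth at every fixed accuracy. For smooth losses and bounded biases, it yields exactly unbiased gradients of bounded variance from $\exp(O(\log^2 L))$ samples in expectation. We prove nearly matching lower bounds for all adaptive algorithms, using tanh networks of polynomial width on directed graphs. The gradient bound is optimal up to a factor $\log\log L$ in the exponent.**

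***Index Terms*—Graph Neural Network, Federated Learning, Neighbour Sampling**

## I. Introduction

A GCN [2] computes the embedding of a node from its $L$-hop neighbourhood. When the graph is spread over many devices, much of that neighbourhood is remote. Du and Wu [1] measured neighbour sampling for a three-layer model at six to eight times the cost of local computation. They proposed to sample periodically, and chose the interval by balancing convergence error against runtime.

Changing the interval leaves two problems in place. The first is *neighbour explosion*: drawing $s$ neighbours per node fetches $s^L$ nodes. The second is *bias*: a nonlinear activation turns sampling noise into systematic error, which appears as an error floor in Theorem 1 of [1]. Lowering this floor requires a larger $s$, which worsens the explosion.

We ask how many neighbours a sampling phase really needs. The published guarantees we know that are independent of graph size are exponential in depth. Node-wise sampling uses about $\epsilon^{-2L}$ queries [4]. Multilevel estimators improve the dependence on $\epsilon$, but retain factors exponential in $L$ [5], [6].

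We show that this exponential cost is unnecessary for a natural class of smooth GCNs: those with row-stochastic aggregation, features and weights of norm at most one, and a tanh-like activation (Definition 1). Our contributions are as follows.

▷ We give a recursive sampler with root-mean-square error $\epsilon$ and cost $(L/\epsilon)^{O(\log(1/\epsilon))}$, independent of graph size, degrees and width. The key observation is that the squared distance lost in a tanh-like layer obeys a relaxed triangle inequality. This makes a control-variate iteration contract at a rate independent of depth.

▷ We remove the bias at expected cost $\exp(O(\log^2L))$. For smooth losses and bounded biases, we obtain unbiased gradients and a convergence bound with no neighbour sampling floor.

▷ We prove that every algorithm needs $L^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ samples on some directed graph, for $\epsilon$ between $L^{-1/4}$ and a small constant. Hence no sampler is polynomial in both $L$ and $1/\epsilon$, and both upper bounds are nearly optimal.

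These are asymptotic results. The constants in the exponents are large, and we claim no speed-up for shallow networks.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Node $v$ has feature $x_v$, and $P$ is the propagation matrix. For $l=1,\dots,L$, with $L\ge2$,

$$h_v^{(0)}=x_v,\qquad m_v^{(l)}=\sum_uP_{vu}h_u^{(l-1)},\qquad h_v^{(l)}=\phi_{l,v}(m_v^{(l)}).\tag{1}$$

In a GCN, $\phi_{l,v}(z)=\sigma(W_lz+b_l)$, with $\sigma$ applied to each coordinate.

One *sample* is a request from a node $v$ to a neighbour drawn from $P_{v\cdot}$. We count every request, including repeated ones, so the upper bounds hold for every partition of the graph among devices. Each reply in our algorithms contains one vector.

The *defect* of a 1-Lipschitz map $\phi$ is

$$\Delta_\phi(a,b)=|a-b|^2-|\phi(a)-\phi(b)|^2\ge0.$$

**Definition 1.** An activation $\sigma$ is *tanh-like* if it is real-analytic and 1-Lipschitz, $\sigma(0)=0$, the derivatives $\sigma''$ and $\sigma'''$ are bounded, and $\limsup_{|z|\to\infty}|\sigma'(z)|<1$.

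Examples are tanh and arctan, and also GELU, SiLU and the centred sigmoid after division by their Lipschitz constants. Such an activation can have slope one, so the layers need not be strict contractions.

## III. Recursive Neighbour Sampling for Federated Graph Learning

We first allow a prescribed error, then remove the bias, and finally apply both results to training. Proofs are in the Appendix.

**Assumption 1.** *$P$ is row-stochastic, $|x_v|\le1$, and every $\phi_{l,v}$ is 1-Lipschitz with $\phi_{l,v}(0)=0$.*

The last condition does not exclude biases. With zero features, all nodes of a GCN have the same embedding $c_l$ at layer $l$. Subtracting $c_l$ gives maps that fix zero.

**Assumption 2.** *There is $C\ge2$ such that every $\phi=\phi_{l,v}$ satisfies*

$$\Delta_\phi(a,b)\le C\big(\Delta_\phi(a,z)+\Delta_\phi(z,b)\big)\quad\text{for all }a,b,z.\tag{2}$$

**Lemma 1.** *For every tanh-like $\sigma$ there is $C$ such that (2) holds for all maps $z\mapsto\sigma(Wz+b)$ with $\|W\|_2\le1$, in every dimension.*

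Constants in $O(\cdot)$ may depend on $C$ and $\sigma$. ReLU violates (2), since $\Delta(-\eta,1)\ge2\eta$ while $\Delta(-\eta,0)+\Delta(0,1)=\eta^2$.

Condition (2) is unchanged by translations and by the rescaling $\phi(z)\to\phi(cz)/c$. Theorem 1 below therefore also applies to features of norm $R$ and arbitrary weights, with error $\epsilon R\prod_l\|W_l\|_2$. For the symmetric normalization $\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ of [1], without biases, it applies to the vectors $h_v^{(l)}/\tilde D_{vv}^{1/2}$.

### A. Case with a prescribed error

Draw one walk $v_L=v,v_{L-1},\dots,v_0$ from $P$. Abbreviate $h_l=h^{(l)}_{v_l}$, $m_l=m^{(l)}_{v_l}$ and $\phi_l=\phi_{l,v_l}$. Given corrections $Z=(Z_1,\dots,Z_L)$, evaluate the network along this walk:

$$y_0=x_{v_0},\qquad\mu_l=y_{l-1}-Z_l,\qquad y_l=\phi_l(\mu_l).\tag{3}$$

The ideal corrections $Z_l^*=h_{l-1}-m_l$ give $\mu_l=m_l$ and $y_l=h_l$ on every walk. Our aim is to approximate them.

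Let $\mathbb E_l$ denote expectation conditional on $v_L,\dots,v_l$. For random sequences, define

$$\|X\|^2=\sum_l\mathbb E|X_l|^2,\qquad(\Pi X)_l=\mathbb E_{l-1}X_l-\mathbb E_lX_l.$$

Then $\Pi$ is an orthogonal projection and $\Pi Z^*=Z^*$. The vector $(\Pi\mu)_l$ measures how much the corrected input at layer $l$ still depends on which neighbour was drawn. We add a fraction of it to the correction.

**Lemma 2.** *Under Assumptions 1 and 2, if $\Pi Z=Z$, then*

$$\big\|Z+\tfrac1C\Pi\mu(Z)-Z^*\big\|^2\le\big(1-\tfrac1C\big)\|Z-Z^*\|^2,\tag{4}$$

$$\mathbb E|y_L(Z)-h_L|^2\le4C\|Z-Z^*\|^2.\tag{5}$$

*Moreover, $\|Z^*\|\le1$.*

None of these bounds involves $L$, so $O(\log(1/\epsilon))$ iterations suffice at every depth. Algorithm 1 simulates them, computing corrections only on the edges it visits.

**Algorithm 1: PASS$(t,l,v[,u])$**

1. If $l=0$, return $x_v$.
2. Unless $u$ is given, draw $u\sim P_{v\cdot}$.
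3. Let $y$ be the first output of PASS$(t,l-1,u)$.
4. If $t=0$, set $Z=0$. Otherwise, let $Z$ be the average second output of $r$ calls PASS$(t-1,l,v,u)$, minus the average second output of $r$ calls PASS$(t-1,l,v)$.
5. Set $\mu=y-Z$ and return $\big(\phi_{l,v}(\mu),\,Z+\mu/C\big)$.

All calls use fresh randomness.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. Set*

$$K=\lceil2C\ln(4\sqrt C/\epsilon)\rceil,\qquad r=\lceil5000\,CL^4/\epsilon^2\rceil.$$

*The first output $\hat h$ of PASS$(K,L,v)$ satisfies $\mathbb E|\hat h-h_v^{(L)}|^2\le\epsilon^2$. The number of samples is at most*

$$L(3rL)^K=(L/\epsilon)^{O(\log(1/\epsilon))}.$$

The algorithm evaluates one layer per sample and stores no historical embeddings. The sampled nodes do not depend on the weights, so they can be drawn ahead of time. Replacing the top map by the identity gives the same guarantee for any $m_v^{(l)}$.

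### B. Case without bias

**Assumption 3.** *The derivative of every $\phi_{l,v}$ is $\beta$-Lipschitz.*

A GCN with $\|W_l\|_2\le1$ satisfies this with $\beta=\sup|\sigma''|$.

Randomized debiasing [17] multiplies the cost by a constant at each layer [5]. We reduce this factor to $1+1/L$ by using Theorem 1 as a pilot. Each layer is linearized at the pilot estimate, and the remaining error is so small that it needs correction only rarely.

**Lemma 3.** *Let $\mathcal K$ be closed and convex, and let $m\in\mathcal K$. Suppose that on $\mathcal K$ the derivative of $\Gamma$ is $\beta$-Lipschitz and has norm at most $\lambda$. Suppose also that we can independently generate:*

- *draws $Y$ with $\mathbb EY=m$ and $\mathbb E|Y-m|^2\le V$;*
- *pilot estimates of $m$ with mean-square error at most $V/N$, where $N$ is a positive integer.*

*For every $p\in(0,1]$ there is an estimator $U$ with $\mathbb EU=\Gamma(m)$ and*

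$$\mathbb E|U-\Gamma(m)|^2\le\lambda^2\,\mathbb E|Y-m|^2+\frac{c_1\beta^2V^2}{pN^2},\tag{6}$$

*where $c_1$ is an absolute constant. It uses at most ten pilots, and at most $1+18pN$ draws in expectation.*

**Theorem 2.** *Under Assumptions 1–3, every $h_v^{(l)}$ has an unbiased estimator $U$ with $\mathbb E|U|^2\le2$ that uses $\exp(O(\log^2(L+\beta)))$ samples in expectation.*

Averaging gives error $\epsilon$ at expected cost $\epsilon^{-2}\exp(O(\log^2(L+\beta)))$.

### C. Unified solution

Consider a GCN with tanh-like activation, row-stochastic $P$ and $|x_v|\le1$. Its parameters $w$ lie in

$$\mathcal W=\{\|W_l\|_2\le1,\ |b_l|\le1\text{ for all }l\}.$$

Let $F(w)$ be the average of $f_v(h_v^{(L)})$ over the labelled nodes. Assume that the first three derivatives of each $f_v$ have operator norm at most one. Let $F^*=\min_{\mathcal W}F$.

**Theorem 3.** *In this setting:*

*(i) At every $w\in\mathcal W$ we can generate $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E|g-\nabla F(w)|^2\le1$, using $\exp(O(\log^2L))$ samples in expectation.*

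*(ii) $\nabla F$ is $\rho$-Lipschitz on $\mathcal W$ for some $\rho=L^{O(1)}$. Projected SGD with step size $1/\rho$ and mini-batches of $B$ such gradients satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E|G(w_t)|^2\le\frac{8\rho\,(F(w_1)-F^*)}T+\frac{10}B,\tag{7}$$

*where $G(w)=\rho\big(w-\mathrm{Proj}_{\mathcal W}(w-\nabla F(w)/\rho)\big)$.*

Here parameters are synchronized at every step. Bound (7) contains only the usual optimization and mini-batch terms. It reaches $\epsilon^2$ with $\epsilon^{-4}\exp(O(\log^2L))$ expected samples over the whole of training, however large the graph is.

## IV. Evaluation against Lower Bounds

Ordinary node-wise sampling explodes even for tanh. Suppose half the neighbours at some layer have value 0 and half have value 1. Fan-out one then has bias $\tanh(1/2)-\tanh(1)/2>0.08$. The other layers can approximate the identity arbitrarily well (Appendix F). A fixed schedule with worst-case error $0.05$ therefore needs fan-out at least two at every layer, and hence $2^L$ samples.

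The next result applies to all algorithms.

**Theorem 4.** *There are constants $c,\epsilon_0>0$ with the following property. For $L^{-1/4}\le\epsilon\le\epsilon_0$, there are a directed graph with mean aggregation, a node $v$, and an $L$-layer tanh GCN with no biases, width at most $L^2$ and $\|W_l\|_2\le1$, for which the following holds.*

*Suppose an algorithm knows the graph and weights, reads features adaptively, and estimates $h_v^{(L)}$ with mean-square error at most $\epsilon^2$ whenever all $|x_u|\le1$. On some such input, its expected number of reads is at least*

$$L^{\,c\ln(1/\epsilon)/\ln\ln(1/\epsilon)}.$$

*Consequently, for large $L$, any gradient estimator with the mean and variance in Theorem 3(i) needs $\exp(\Omega(\log^2L/\log\log L))$ expected samples in the worst case.*

In this range, Theorem 1 costs $L^{O(\log(1/\epsilon))}$. The two exponents differ by a factor $O(\log\log(1/\epsilon))$.

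## V. Related Work

GraphSAGE [3] introduced node-wise sampling. Sato *et al.* [4] proved graph-size-independent guarantees for it, and left optimality open for $L\ge2$. Historical activations [7] and moving averages of remote embeddings [8] reduce sampling error by maintaining state for individual nodes. Periodic sampling [1] reduces how often neighbours are fetched.

Equation (1) is a repeatedly nested expectation [9]. Syed and Wang [5] and Şen *et al.* [6] give multilevel estimators for general problems of this kind, with costs exponential in depth. Beck *et al.* [10] obtain polynomial cost when the Lipschitz constants of $\phi_l-\mathrm{id}$ have bounded sum. In our setting that sum can be of order $L$. Goldberg and Chen [11] obtain polynomial dependence on the horizon at fixed accuracy for optimal stopping, a scalar recursion.

Several of our tools come from earlier work. Martingale corrections along a path appear in [14] and are iterated in [15]. Our update also resembles the multiplier step of progressive hedging [16]. Recursive local simulation of a global iteration is used in [11]–[13]. Lemma 3 combines randomized telescoping [17] with the median selection rule described in [18]. Bound (7) is the standard analysis of projected SGD [19]. The Hadamard mixing in our lower bound is in the spirit of Forrelation [20].

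The new ingredients are condition (2), the depth-independent contraction that follows from it, its use to make debiasing affordable, and the lower bound.

## VI. Conclusion

For norm-bounded GCNs with tanh-like activations, neighbour sampling can be polynomial in depth at fixed accuracy, and unbiased at quasi-polynomial cost. For tanh, both bounds are optimal up to doubly logarithmic factors in the exponent. The analysis does not cover ReLU, and it gives no saving in absolute error when the product of the weight norms grows exponentially. Reducing the constants to a practical size remains open.

## Appendix

### A. Proof of Lemma 1

For an interval $I=[a,b]$,

$$\Delta_\sigma(a,b)=\int_I(1-\sigma')\cdot\int_I(1+\sigma').\tag{8}$$

Let $\omega$ be either integrand. It is analytic, nonnegative, bounded, and bounded away from zero at infinity. It therefore has finitely many zeros $z_1,\dots,z_k$, listed with multiplicity, and lies between two positive multiples of

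$$\omega_0(z)=\prod_i\min(1,|z-z_i|).$$

Let $J$ be either half of $I$. We claim that $\int_I\omega\le A\int_J\omega$, with $A$ depending only on $\sigma$. This is immediate if $k=0$. Otherwise, at least half of $J$ lies at distance at least $|J|/(4k)$ from every $z_i$. For such a point $z$ and any $z'\in I$,

$$|z'-z_i|\le(1+8k)|z-z_i|.$$

Hence $\int_I\omega_0\le4(1+8k)^k\int_J\omega_0$, which proves the claim.

For any $z$, one of the intervals joining $z$ to $a$ and to $b$ contains a half of $I$. Since (8) increases under inclusion of intervals, $\sigma$ satisfies (2) with constant $A^2$.

Finally, the defect of $z\mapsto\sigma(Wz+b)$ is the defect of $W$ plus the sum of the coordinatewise defects of $\sigma$. The defect of $W$ is a squared seminorm of the difference, so it satisfies (2) with constant 2. Take $C=\max(2,A^2)$. ∎

### B. Proof of Lemma 2

Since $m_l=\mathbb E_lh_{l-1}$ and $|h_l|\le|m_l|$,

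$$\mathbb E|h_{l-1}|^2\ge\mathbb E|h_l|^2+\mathbb E|Z_l^*|^2.$$

Summing gives $\|Z^*\|\le1$.

Put $D=Z-Z^*$, $e_l=y_l-h_l$, $g=\Pi\mu$, and

$$S=\mathbb E|e_L|^2+\sum_l\mathbb E\Delta_{\phi_l}(\mu_l,m_l).$$

From $e_{l-1}=(\mu_l-m_l)+D_l$ we get

$$|e_{l-1}|^2=|e_l|^2+\Delta_{\phi_l}(\mu_l,m_l)+2\langle\mu_l-m_l,D_l\rangle+|D_l|^2.$$

Sum over $l$ and take expectations. As $e_0=0$, $\Pi D=D$ and $\Pi m=0$,

$$-2\langle g,D\rangle=\|D\|^2+S.\tag{9}$$

Next let $V_l(X)=\mathbb E|X-\mathbb E_lX|^2$. The correction $Z_l$ is determined by $v_L,\dots,v_{l-1}$, so

$$V_l(\mu_l)=V_{l-1}(\mu_l)+\mathbb E|g_l|^2=V_{l-1}(y_{l-1})+\mathbb E|g_l|^2.$$

Let $\mu_l'$ be an independent copy of $\mu_l$ conditional on $v_L,\dots,v_l$. This conditioning fixes $\phi_l$ and $m_l$. By (2),

$$V_l(\mu_l)-V_l(y_l)=\tfrac12\mathbb E\Delta_{\phi_l}(\mu_l,\mu_l')\le C\,\mathbb E\Delta_{\phi_l}(\mu_l,m_l).$$

Combining the last two displays and summing, with $V_0(y_0)=0$, gives

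$$\|g\|^2\le V_L(y_L)+C\sum_l\mathbb E\Delta_{\phi_l}(\mu_l,m_l)\le CS.\tag{10}$$

By (9) and (10),

$$\|D+g/C\|^2=(1-1/C)\|D\|^2-S/C+\|g\|^2/C^2\le(1-1/C)\|D\|^2.$$

They also give $S\le2\|g\|\|D\|\le2\sqrt{CS}\,\|D\|$. Thus $S\le4C\|D\|^2$, which implies (5). ∎

### C. Proof of Theorem 1

Since the layers are 1-Lipschitz, any two correction sequences satisfy

$$\|\mu(Z)-\mu(Z')\|\le L\|Z-Z'\|,\qquad\mathbb E|y_L(Z)-y_L(Z')|^2\le L\|Z-Z'\|^2.\tag{11}$$

Let $Z^t$ be the corrections along the main walk of PASS$(t,L,v)$, and put $O^t=Z^t+\mu(Z^t)/C$. By the Markov property, the two kinds of calls used to form $Z_l^{t+1}$ have the laws of $O_l^t$ conditional on $v_L,\dots,v_{l-1}$ and on $v_L,\dots,v_l$, respectively. Therefore $Z^{t+1}=\bar Z^{t+1}+N^{t+1}$, where

$$\bar Z^{t+1}=\Pi O^t,\qquad\mathbb E_0N^{t+1}=0,\qquad\|N^{t+1}\|^2\le\tfrac2r\|O^t\|^2.$$

Set $\bar Z^0=N^0=0$ and $d_t=\|\bar Z^t-Z^*\|$. Since $\Pi N^t=0$, (4) and (11) give

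$$d_{t+1}\le\big(1-\tfrac1{2C}\big)d_t+\tfrac LC\|N^t\|.$$

Let $\nu=\epsilon/(10\sqrt C L)$. We show by induction that

$$\|N^t\|\le\nu,\qquad d_t\le e^{-t/(2C)}+2L\nu.$$

Both hold at $t=0$. If they hold at $t$, the recursion gives the second at $t+1$. They also imply $\|Z^t-Z^*\|\le2$, so

$$\|O^t\|\le3+(\sqrt L+2L)/C\le5L.$$

Hence $\|N^{t+1}\|^2\le50L^2/r\le\nu^2$.

By (5) and (11), the final root-mean-square error is at most $2\sqrt C\,d_K+\sqrt L\,\nu\le\epsilon$. The sample counts satisfy $Q_0\le L$ and $Q_t\le L(1+2rQ_{t-1})$, so $Q_K\le L(3rL)^K$. ∎

### D. Proofs of Lemma 3 and Theorem 2

*Median selection.* Take five independent estimates of $m$, each with mean-square error at most $s^2$. Select the one that is the centre of the smallest ball containing three of them, and project it onto $\mathcal K$. If three estimates lie within $z$ of $m$, the result lies within $3z$. This fails with probability at most $10(s/z)^6$, so the error has fourth moment $O(s^4)$.

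*Proof of Lemma 3.* Let $a_0$ be the result of this selection on five pilots. For $j\ge1$, let $a_j$ be its result on five averages of $2^jN$ draws each. Then

$$\mathbb E|a_j-m|^4=O\big(V^2/(4^jN^2)\big).$$

Write $\Gamma_a(y)=\Gamma(a)+D\Gamma(a)(y-a)$. For $a\in\mathcal K$,

$$|\Gamma_a(y)-\Gamma_m(y)|\le\tfrac\beta2|a-m|^2+\beta|a-m|\,|y-m|.\tag{12}$$

Choose an index $j\ge1$ with probability $p_j=p3^{-j}$. With the remaining probability choose none, and set $\Xi=0$. If $j$ is chosen, independently generate $a_j$, $a_{j-1}$ and an average $\bar Y$ of $2^jN$ draws, and set

$$\Xi=\big(\Gamma_{a_j}(\bar Y)-\Gamma_{a_{j-1}}(\bar Y)\big)/p_j.$$

By (12),

$$\mathbb E|\Xi|^2=O\Big(\frac{\beta^2V^2}{pN^2}\Big)\sum_{j\ge1}(3/4)^j.$$

The series for $\mathbb E\Xi$ converges absolutely and telescopes to $\Gamma(m)-\mathbb E\Gamma_{a_0}(m)$.

With fresh $a_0$ and $Y$, the estimator $U=\Gamma_{a_0}(Y)+\Xi$ is therefore unbiased. Its error is

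$$D\Gamma(a_0)(Y-m)+\big(\Gamma_{a_0}(m)-\Gamma(m)+\Xi\big).$$

The two terms are orthogonal in $L^2$, which gives (6). The expected number of draws is at most $1+\sum_j9p_j2^jN=1+18pN$. ∎

*Proof of Theorem 2.* Set $V=2$, $N=4+\lceil72c_1\beta^2L^2\rceil$ and $p=1/(18LN)$. We construct unbiased estimators $U_l$ at all nodes with $\mathbb E|U_l|^2\le1+l/L$, starting from $U_0=x_v$.

Apply Lemma 3 to $\phi_{l,v}$ on the unit ball. A draw $Y$ runs $U_{l-1}$ at a sampled neighbour. A pilot runs Theorem 1 with $\epsilon=N^{-1/2}$, at cost $M=\exp(O(\log^2(L+\beta)))$. By (6),

$$\mathbb E|U_l|^2\le|h_v^{(l)}|^2+\mathbb E|Y|^2-|m_v^{(l)}|^2+1/L\le1+l/L.$$

The number of draws is chosen independently of their costs. The worst expected cost thus satisfies $Q_l\le10M+(1+1/L)(1+Q_{l-1})$, so $Q_L=O(LM)$. ∎

### E. Proof of Theorem 3

Draw a uniform labelled node $v$ and a walk from it. Put $D_l=\mathrm{diag}\,\sigma'(W_lm_l+b_l)$ and

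$$q_l=D_lW_{l+1}^\top D_{l+1}\cdots W_L^\top D_L\nabla f_v\big(\sigma(W_Lm_L+b_L)\big).$$

The chain rule gives $\nabla F=\mathbb E\,\Gamma(m_1,\dots,m_L)$, where $\Gamma=(q_lm_l^\top,q_l)_{l\le L}$.

We have $|m_l|\le L$. Let $\mathcal K$ be the product of these $L$ balls. Each factor of $q_l$ has norm at most one, and its first two derivatives in $(m_1,\dots,m_L)$ are $O(1)$, independently of width. By the product rule, $\Gamma$ and its first two derivatives are bounded by $L^{O(1)}$ on $\mathcal K$.

Conditional on the walk, running Theorem 2 at freshly sampled neighbours gives unbiased draws of $(m_1,\dots,m_L)$ with variance at most $2L$. Apply Lemma 3 with $N=p=1$, using these draws also as pilots. The result is unbiased for $\nabla F$ and has variance $L^{O(1)}$. Averaging $L^{O(1)}$ independent copies proves (i).

Each $m_l$ is $L^{O(1)}$-Lipschitz in $w$, and $\Gamma$ is $L^{O(1)}$-Lipschitz in $(w,m)$. This gives $\rho$.

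For one SGD step, let $\xi$ be the gradient error and put $\hat G=\rho(w_t-w_{t+1})$. Smoothness and the optimality condition of the projection give

$$F(w_{t+1})\le F(w_t)-\frac{|\hat G|^2}{2\rho}+\frac{|\xi||\hat G|}\rho\le F(w_t)-\frac{|\hat G|^2}{4\rho}+\frac{|\xi|^2}\rho.$$

Sum over $t$, and use $|G(w_t)|\le|\hat G|+|\xi|$ and $\mathbb E|\xi|^2\le1/B$, to obtain (7). ∎

### F. Proof of Theorem 4

Notation in this subsection is local. Put

$$\kappa=\ln(1/\epsilon),\quad\theta=4\sqrt\kappa,\quad K=\Big\lfloor\frac\kappa{2\ln(40\theta)}\Big\rfloor,\quad D=\lceil\epsilon^{-8}\rceil.$$

Let $n$ be the largest power of 256 not exceeding $L^{1/4}$, and let $T=n^{1/8}$. Taking $\epsilon_0$ small makes both $K$ and $L$ as large as needed.

Let $H$ be a symmetric orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. Define $\psi(y)=\frac12\mathrm{clip}(Hy/\theta)$, where each coordinate is clipped to $[-1,1]$.

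**Step 1: the random input.** The graph is a fixed tree directed away from its root, with self-loops at the leaves. It has $K$ stages.

- The root is a *mixing node* of stage 1. It holds a uniform string $y\in\{\pm1\}^n$.
- A mixing node of stage $k$ with string $y$ has $D$ children, called *sources* of stage $k$. Each source independently holds a string $s\in\{\pm1\}^n$ with independent coordinates and mean $\psi(y)$.
- For $k<K$, each source is the root of a complete binary *sharing tree* of depth $n$. Each node at depth $j-1$ draws a fresh uniform sign $\xi$ and labels its two children $\xi$ and $\xi s_j$.
- The leaves of a sharing tree are mixing nodes of stage $k+1$. Each holds the $n$ labels on its path.

Every mixing node's string is marginally uniform. Only sources of stage $K$ have nonzero features. We insert chains of nodes with one out-neighbour wherever extra layers are needed.

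**Step 2: the network.** A tanh layer can approximately pass a coordinate $z$ through unchanged, by storing it as $\lceil L/\epsilon\rceil$ equal entries of total norm $|z|$. Since $|\tanh a-a|\le|a|^3/3$, the error on a vector of norm at most one is at most $\epsilon/(3L)$ per layer. We describe nominal values as if this passage were exact.

Let $\eta_k=(40\theta)^{k-K}/(2\sqrt n)$. A source of stage $k$ has nominal value $\eta_ks$, and a mixing node of stage $k$ has nominal value $\eta_ky/(2\theta)$.

At a mixing node, the layer averages and applies $H$. The empirical average contributes expected error at most $1/(2\sqrt D)$. By Hoeffding's inequality,

$$\mathbb E\big(|(Hy)_i|/\theta-1\big)_+^2\le4\theta^{-4}e^{-\theta^2/2}\le\epsilon^8.$$

Clipping therefore contributes at most $\epsilon^4/4$. The total expected local error is at most $\epsilon^4$.

Now consider a sharing tree of stage $k$, and put $\eta=\eta_{k+1}/(2\theta)$. At a node of depth $j$, the nominal coordinate $i\le j$ is $\eta$ times the path label at depth $i$. Coordinate $i>j$ is $(\eta/20)s_i=\eta_ks_i$.

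Siblings at depth $j$ differ only in coordinate $j$. Its average $z$ is $\pm\eta$ if $s_j=1$, and zero if $s_j=-1$. We convert it to $(\eta/20)s_j$ as follows.

Using a constant coordinate of value $\eta$, apply the orthogonal map

$$(z,\eta)\mapsto(\eta+z,\eta-z)/\sqrt2.$$

Apply tanh to both entries $\tau=\lceil2/\eta^2\rceil$ times, and let $R(z)$ be their sum divided by $\sqrt2$. Then $R$ is even.

Let $g$ be the $\tau$-fold iterate of tanh. Put $a=\eta/\sqrt2$ and $b=\tau a^2\in[1,2]$. The bounds $1\le\sinh u/u\le e^{u^2/6}$ imply

$$2/3\le\coth^2u-u^{-2}\le1.$$

Iterating gives

$$g(a)\ge\frac a{\sqrt{1+b}},\qquad g(2a)\le\frac a{\sqrt{1/4+2b/3}}\le\frac{3a}{2\sqrt{1+b}}.$$

Consequently,

$$R(0)-R(\eta)=\frac{2g(a)-g(2a)}{\sqrt2}\ge\frac\eta{4\sqrt3}.$$

Use a second constant coordinate $\gamma=(R(0)+R(\eta))/2\le\eta$. The number $(\gamma-R(z))/\sqrt2$ has sign $s_j$ and a fixed magnitude of at least $\eta/(8\sqrt6)>\eta/20$. Scale it down to $\eta/20$.

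All linear maps used are contractions. The constants for each pair $(k,j)$ are included in every leaf feature and passed through until needed. Their squared norms sum to at most $1/4$, so all features and nominal vectors have norm at most one.

The nominal root vector has norm $A\ge(40\theta)^{-K}\ge\sqrt\epsilon$, and every $\eta$ is at least $\sqrt{\epsilon/n}$. The depth is thus at most $5Kn^2/\epsilon\le L$, and we pad it to $L$. The width is $O(KnL/\epsilon)\le L^2$.

Since all layers are 1-Lipschitz, local errors add. The expected distance of the root embedding from its nominal value $Ay/\sqrt n$ is at most

$$\epsilon/3+K\epsilon^4\le\epsilon.\tag{13}$$

**Step 3: simulating one stage.** Call the reading of one coordinate of a source a *query*. Repeated queries are answered from memory.

Fix a sharing tree with string $s$. A new query to a source just below its leaf $u$ returns an independent sign of mean $\psi_i(y_u)$. Flipping one label changes the probability of either answer by a factor of at most $1+2/\sqrt n$.

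*Claim. For every $s$, adaptive queries just below the tree can be simulated exactly using, in expectation, at most $33/T$ times as many queries to $s$.*

Call a node *open* once at least $T$ queries have been made below it, and *closed* before then. The root of the sharing tree is always open. The simulator records the answers and the labels of open nodes. At each step it must generate the new answer and any newly opened labels from their true conditional law, given $s$ and the record.

If a node is about to open and its sibling is already open, the simulator first queries the corresponding $s_j$. The lowest open non-root nodes have disjoint subtrees, each containing at least $T$ queries. So after $q$ queries there are at most $q/T$ such forced queries.

If $u$ is open, then $y_u$ is known and no query is needed. Otherwise, consider the lowest open ancestor of $u$. Its closed children and their descendants form the *component* of $u$. This component contains fewer than $2T$ queries, including the new one. Given $s$ and the open labels, distinct components and their answers are independent.

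Call a node of this component *touched* if a query lies below it. Declare a touched node *dependent* if its sibling is open. Also declare one node in each pair of touched siblings dependent, choosing one that is off the path to $u$. There are fewer than $2T$ dependent nodes.

Before conditioning on the answers, all other touched labels are independent uniform signs. Each dependent label is its sibling's label times one coordinate of $s$. The required conditional law therefore depends on fewer than $2T$ coordinates of $s$.

Take two strings that agree on the forced coordinates, and couple their non-dependent labels. Every newly opened label is either non-dependent or determined by a forced coordinate, so it is the same for both strings. Fewer than $2T$ touched labels differ.

Hence the joint probability of the component's answers and the newly opened labels changes by a factor of at most $e^{8T^2/\sqrt n}$. The same holds for the probability of its old answers. The two conditional laws are thus within a factor $e^{16/T^2}$ of each other.

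Fix a reference string that agrees with the forced coordinates. With probability $e^{-16/T^2}$, sample from its conditional law. Otherwise, query the relevant coordinates of $s$ and sample from the residual distribution that makes the mixture equal to the true law. This costs at most $2T\cdot16/T^2=32/T$ expected queries per step, which proves the claim.

**Step 4: conclusion.** Suppose an algorithm reads at most $Q$ features in expectation. Each read can be answered by $n$ queries at stage $K$. Apply the claim in every sharing tree, one stage at a time. The resulting algorithm makes at most $Qn(33/T)^{K-1}$ expected queries at stage 1. Its output has the same joint law with the root string $y$ as before.

By (13), the output has expected distance at most $2\epsilon$ from the nominal root vector. Conditional on making no query, the output is independent of $y$, and $y$ is still uniform. By the symmetry $y\to-y$, its conditional expected error is then at least $A$. The probability of making no query is therefore at most $2\epsilon/A\le1/2$. It follows that

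$$Q\ge\frac1{2n}\Big(\frac T{33}\Big)^{K-1}=L^{\Omega(K)},\qquad K=\Theta(\kappa/\ln\kappa).$$

For the gradient statement, use this instance at depth $L-1$ with $\epsilon=(L-1)^{-1/4}$. Add a single labelled node whose only out-neighbour is the root. Give the last layer a scalar output with $W_L=0$ and $b_L=0$, and take $f(z)=z$. The gradient with respect to $W_L$ is the old root embedding. Averaging $\lceil\epsilon^{-2}\rceil$ unbiased gradients of variance at most one estimates it to error $\epsilon$. Each gradient must therefore cost $\exp(\Omega(\log^2L/\log\log L))$ expected samples. ∎

## References

[1] B. Du and C. Wu, "Federated graph learning with periodic neighbour sampling," in *IEEE/ACM IWQoS*, 2022.

[2] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," in *ICLR*, 2017.

[3] W. L. Hamilton, R. Ying, and J. Leskovec, "Inductive representation learning on large graphs," in *NeurIPS*, 2017.

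[4] R. Sato, M. Yamada, and H. Kashima, "Constant time graph neural networks," *ACM TKDD*, vol. 16, no. 5, 2022.

[5] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," in *ICML*, 2023.

[6] B. Şen, Y. Hu, and D. Kuhn, "Multistage conditional compositional optimization," *arXiv:2604.14075*, 2026.

[7] J. Chen, J. Zhu, and L. Song, "Stochastic training of graph convolutional networks with variance reduction," in *ICML*, 2018.

[8] Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, and R. K. Madduri, "Provably communication-efficient and privacy-preserving federated graph neural networks," *arXiv:2605.26243*, 2026.

[9] T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood, "On nesting Monte Carlo estimators," in *ICML*, 2018.

[10] C. Beck, A. Jentzen, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations," *arXiv:2009.13989*, 2020.

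[11] D. A. Goldberg and Y. Chen, "Beating the curse of dimensionality in options pricing and optimal stopping," *arXiv:1807.02227*, 2018.

[12] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," *arXiv:2506.15392*, 2025.

[13] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," *arXiv:2508.13458*, 2025.

[14] L. C. G. Rogers, "Monte Carlo valuation of American options," *Mathematical Finance*, vol. 12, no. 3, 2002.

[15] C. Bender, C. Gärtner, and N. Schweizer, "Pathwise iteration for backward SDEs," *arXiv:1605.07500*, 2016.

[16] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty," *Mathematics of Operations Research*, vol. 16, no. 1, 1991.

[17] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Winter Simulation Conference*, 2015.

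[18] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *JMLR*, vol. 17, 2016.

[19] S. Ghadimi, G. Lan, and H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," *Mathematical Programming*, vol. 155, 2016.

[20] S. Aaronson and A. Ambainis, "Forrelation: A problem that optimally separates quantum from classical computing," in *STOC*, 2015.
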